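\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{claim}{Claim}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Forgetting Is Not Always Inevitable:\\ A Counterexample and a Short Repair}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Ibias's \emph{Optimisation Is Not What You Need} states that every weight-based optimisation method forgets when it is trained on a new problem. That theorem is false as stated, so this paper cannot offer a simpler proof of it at full strength. Instead, it gives a counterexample with two weights, and then proves a corrected statement: if a model has $d$ weights and is analytic, then for almost every training set of $n\geq 2d+1$ inputs, any further learning changes at least $n-2d$ of the old outputs. This holds for every method, loss and labelling. The underlying identification theorem is due to Sontag, and it is proved here from scratch in a few lines, with the implicit function theorem in place of stratification theory. Finally, examples show that none of the added hypotheses can be dropped.
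\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{long-standing} aim of machine learning is to build systems that acquire new skills while keeping the old ones. Neural networks often fail at this, a failure known as \emph{catastrophic forgetting}~\cite{mc89}. Its persistence invites the question of whether it can be avoided at all.

Ibias~\cite[Theorem~3]{ibias25} answers in the negative. His theorem takes any method that tunes weights to minimise a loss, and any two disjoint training sets that pose different problems. It concludes that training on the second set alters the outputs on the first. However, a change in the weights need not be visible on the old inputs, and this paper shows that plain gradient descent already violates the theorem. Hence, no proof of the full statement exists, and the results below necessarily fall short of it.

To recover what is true, this paper proves two replacements. The first is an elementary observation: all methods forget exactly when the two problems have no common solution. The second is the main result. It keeps the original definition of forgetting and remains valid for all methods and losses, but it asks for an analytic model, enough old inputs in general position, and a second training that changes at least one output. Its proof rests on a single lemma of multivariable calculus, and uses no result from~\cite{ibias25}.

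Section~\ref{sec:relwork} reviews earlier work. Section~\ref{sec:opt} sets up the definitions and proves the lemma. Section~\ref{sec:forg} refutes the original theorem and proves its replacements, and Section~\ref{sec:hyp} tests the added hypotheses. Sections~\ref{sec:disc} and~\ref{sec:conc} hold the discussion and the conclusions.

\section{Related Work}\label{sec:relwork}
Three lines of research bear on this paper: learning without forgetting, obstacles to such learning, and the identification of a model from finitely many inputs.

The first line has long known that forgetting can be absent. Orthogonal Gradient Descent~\cite{faml20} is built on the idea of moving the weights in directions that the old inputs do not detect. For linear regression, Evron et al.~\cite[Section~4.1]{emwss22} determine exactly which pairs of tasks cause no forgetting under any jointly realisable labelling, and orthogonal tasks are among them. Our counterexample is a minimal instance of their result, so the phenomenon is not new.

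The second line explains why forgetting is hard to avoid. Knoblauch, Husain and Diethe~\cite{khd20} describe continual learning as finding a point in the intersection of the tasks' solution sets, and Theorem~\ref{thm:conflict} below is an immediate consequence of that viewpoint. Chen, Papadimitriou and Peng~\cite{cpp22} prove that, in the worst case, memory must grow linearly with the number of tasks. Our main result differs in that it restricts only the model, and allows the method unlimited memory.

The third line is the closest. Sontag~\cite{sontag96,sontag02} proved that $2d+1$ generic inputs distinguish any two different members of an analytic family with $d$ parameters, and that this number is optimal. His proof uses the stratification and dimension theory of semianalytic sets. Amir et al.~\cite{agard23} proved a more general \emph{finite witness theorem} through o-minimal structures and $\sigma$-subanalytic sets. Recent applications to inverse problems~\cite{apss26} and to neural networks~\cite{ssdmd26,gt26} rely on the same machinery.

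Thus, the statement of Theorem~\ref{thm:agree} below is essentially Sontag's, and so is the plan of counting dimensions and then projecting. What this paper supplies is a shorter route. It borrows the device with which Mityagin~\cite{mityagin15} shows that the zeros of one analytic function form a null set, namely passing to a derivative for which the zero is regular, and applies it at all the inputs at once. This removes the need for stratification. It yields the almost-everywhere statement, which is all that forgetting requires, but not Sontag's finer description of the exceptional set.

\section{Optimisation Methods}\label{sec:opt}
Let us first fix the objects, following~\cite{ibias25}.

\begin{definition}
A \emph{weighted mapping} is a family of functions $M_w:I\to O$, indexed by weights $w\in W$. For a tuple of inputs $L=(x_1,\dots,x_n)$, we write $M_w(L)=(M_w(x_1),\dots,M_w(x_n))$.
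\end{definition}

\begin{definition}
An \emph{optimisation problem} $Q$ consists of a training set $L\in I^n$ and a loss $f:O^n\to\R$. A weight \emph{solves} $Q$ if it minimises $w\mapsto f(M_w(L))$. An \emph{optimisation method} is any process that, when trained on a solvable problem, returns a solution of it.
\end{definition}

The labels are part of the loss. All our examples use the squared loss $f(z)=\frac12\|z-y\|^2$ with labels $y$, and reach the value $0$. Hence, they remain valid if a solution is required to minimise $f$ over all of $O^n$.

Now, let us single out the models to which the main result applies.

\begin{definition}\label{def:analytic}
A weighted mapping is \emph{analytic with $d$ weights} if $W\subseteq\R^d$ is open, $I\subseteq\R^k$ is open and connected, $O=\R^p$, the map $(w,x)\mapsto M_w(x)$ is $C^\infty$, and each $M_w$ is real analytic on $I$.
\end{definition}

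This covers linear and logistic regression, and feed-forward networks of any depth with sigmoid, tanh, softplus or GELU activations.

We will use three textbook facts, where \emph{null} means of Lebesgue measure zero.
\begin{enumerate}
\item[(A)] A real analytic function on a connected open set is identically zero if it vanishes at some point together with all its derivatives~\cite{kp02}.
\item[(B)] If a smooth map from an open subset of $\R^a$ to $\R^b$ has rank $b$ everywhere, then its zero set is empty or a submanifold of dimension $a-b$~\cite[Chapter~5]{lee13}.
\item[(C)] The image of a manifold of dimension less than $c$ under a smooth map to $\R^c$ is null~\cite[Chapter~6]{lee13}.
\end{enumerate}

The following lemma says that $m$ parameters cannot place zeros at more than $m$ generic points.

\begin{lemma}\label{lem:zeros}
Let $U\subseteq\R^m$ be open and $I\subseteq\R^k$ be open and connected. Let $\mathcal F$ be a countable set of $C^\infty$ functions $U\times I\to\R$, each real analytic in its second argument. Call $x$ a \emph{proper zero} for $u$ if some $F\in\mathcal F$ has $F(u,x)=0$ and $F(u,\cdot)\not\equiv0$. Then, for almost every $(x_1,\dots,x_n)\in I^n$, no $u\in U$ has more than $m$ proper zeros among the entries $x_i$.
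\end{lemma}
\begin{proof}
Suppose that $x_i$ is a proper zero for $u$, witnessed by $F_i$, for every $i$ in a set $S$ of $m+1$ indices. By (A), some derivative of $F_i(u,\cdot)$ is nonzero at $x_i$. Take one of least order. That order is positive, so we can write it as $\partial_{j_i}G_i$, where $G_i$ is $F_i$ or one of its $x$-derivatives, and $\partial_j$ acts on the $j$th coordinate of $x$. By minimality,
\begin{equation}\label{eq:regular}
G_i(u,x_i)=0,\qquad \partial_{j_i}G_i(u,x_i)\neq0\qquad(i\in S).
\end{equation}

There are countably many choices of $S$ and $(G_i,j_i)_{i\in S}$. Thus, it suffices to fix one and show that the set $Z\subseteq U\times I^n$ defined by~\eqref{eq:regular} has null projection to $I^n$. Differentiate the $m+1$ equations with respect to the $m+1$ variables $(x_i)_{j_i}$. The only input in equation $i$ is $x_i$, so this Jacobian is diagonal, and it is invertible on the open set where the inequalities hold. By (B), $Z$ is empty or a manifold of dimension
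\[
m+nk-(m+1)=nk-1.
\]
By (C), its projection to $I^n\subseteq\R^{nk}$ is null.
\end{proof}

With this lemma, we can say in what sense different mappings must give different results on a training set.

\begin{theorem}[after Sontag]\label{thm:agree}
Given an analytic weighted mapping with $d$ weights and an integer $n\geq1$, there is a null set $N\subseteq I^n$ with the following property. If $L\in I^n\setminus N$, and $w,w'\in W$ give different functions $M_w\neq M_{w'}$, then these functions agree on at most $2d$ entries of $L$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:zeros} with $U=W\times W$, $m=2d$, and, as in~\cite{ssdmd26,gt26}, the single function
\[
F((w,w'),x)=\|M_w(x)-M_{w'}(x)\|^2.
\]
When $M_w\neq M_{w'}$, every input on which they agree is a proper zero for $(w,w')$.
\end{proof}

The order of the quantifiers is the key here. One null set serves all pairs of weights, so the weights may depend on $L$ in any way, as they do after training.

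\section{Catastrophic Forgetting}\label{sec:forg}
We keep the notion of forgetting of~\cite[Definition~6]{ibias25}, under which any change in an old output counts.

\begin{definition}\label{def:forget}
Let a method be trained on a problem $Q$ with training set $L$, returning $w$, and then on a problem $Q'$ with training set $L'$ disjoint from $L$, returning $w'$. The method \emph{forgets} if $M_{w'}(L)\neq M_w(L)$.
\end{definition}

In these terms, the statement under study is the following.

\begin{claim}[Theorem~3 of \cite{ibias25}]
For every weighted mapping, and all problems $Q\neq Q'$ with disjoint training sets, every optimisation method trained on $Q$ and then on $Q'$ forgets.
\end{claim}

\begin{theorem}\label{thm:false}
The Claim is false, even if the second training is required to change the outputs on $L'$.
\end{theorem}
\begin{proof}
Let $I=W=\R^2$ and $M_w(x)=\langle w,x\rangle$, with $e_1,e_2$ the standard basis. Let $L=(e_1)$ have label $1$, and $L'=(e_2)$ have label $2$. The training sets are disjoint, and the objectives $\frac12(w_1-1)^2$ and $\frac12(w_2-2)^2$ are different.

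Run gradient descent with step size $1$ from $(0,0)$. On $Q$ it reaches $w=(1,0)$ in one step and stays there. Continuing on $Q'$, it reaches $w'=(1,2)$ in one step and stays there. Both problems are solved with zero loss, and the output on $L'$ has moved from $0$ to $2$. However, $M_{w'}(e_1)=1=M_w(e_1)$.
\end{proof}

The two problems have different labels and different solution sets, so the example does not exploit a weak reading of $Q\neq Q'$. It also survives if each problem is taken to prescribe a target on the whole of $I$: choose $M_w$ and $M_{w'}$ themselves as the targets.

The gap in~\cite{ibias25} is easy to locate. Theorem~1 of that paper infers $w=w'$ from agreement on both $L$ and $L'$, but the proof of the Claim invokes it with agreement on $L$ alone. Moreover, that auxiliary theorem also fails. If our example is placed in $\R^3$, the distinct weights $(1,2,0)$ and $(1,2,1)$ solve both problems and agree on both training sets.

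Now, let us see which pairs of problems do force forgetting.

\begin{theorem}\label{thm:conflict}
Given any weighted mapping, and solvable problems $Q,Q'$ with disjoint training sets, every optimisation method trained on $Q$ and then on $Q'$ forgets if and only if no weight solves both problems.
\end{theorem}
\begin{proof}
If some method does not forget, then $f(M_{w'}(L))=f(M_w(L))$, so $w'$ solves $Q$ as well as $Q'$. Conversely, if $v$ solves both, then a method that returns $v$ whenever $v$ solves the current problem does not forget.
\end{proof}

Hence, if ``different'' were redefined to mean ``without a common solution'', the Claim would have a one-line proof. However, it would then assume the conflict that it sets out to explain. The main result derives the conflict from the model and the old inputs.

\begin{theorem}\label{thm:main}
Given an analytic weighted mapping with $d$ weights and an integer $n\geq2d+1$, almost every $L\in I^n$ has the following property. Let any optimisation method be trained on any problem $Q$ with training set $L$, returning $w$, and then on any problem $Q'$ with a disjoint training set, returning $w'$. Then either $M_{w'}=M_w$ on all of $I$, or the method forgets and at least $n-2d$ of the outputs on $L$ change. The second alternative holds whenever $w$ does not already solve $Q'$.
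\end{theorem}
\begin{proof}
Take $L$ outside the null set of Theorem~\ref{thm:agree}. If $M_{w'}\neq M_w$, they differ on at least $n-2d\geq1$ entries of $L$. If $M_{w'}=M_w$, then $w$ solves $Q'$ because $w'$ does.
\end{proof}

In particular, the conclusion holds with probability one when the old inputs have a joint density. The method may be randomised, and it may store and rehearse all of its past data.

\section{Exploring the Hypotheses}\label{sec:hyp}
Theorem~\ref{thm:main} has hypotheses that the Claim lacks. One of them, that something is learned, is plainly needed: if $w$ already solves $Q'$, a method may keep it. The proof in~\cite{ibias25} also sets that case aside. This section examines the others in turn, with examples in which learning does occur.

\subsection{Position of the Inputs}
``Almost every'' cannot be replaced by ``every''. In the proof of Theorem~\ref{thm:false}, take instead $L=(e_1,2e_1,\dots,ne_1)$ with labels $1,\dots,n$. The weights $(1,0)$ and $(1,2)$ still solve $Q$ and $Q'$ respectively, and they agree on $L$, however large $n$ is.

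\subsection{Number of Inputs}
The threshold $2d+1$ cannot be lowered for any $d\geq1$. Sontag~\cite[Section~3.1]{sontag02} showed this for identification, using a model that is linear in the input. Here is a polynomial example of the same kind. Let $W=\R^d$, $I=\R^{2d+1}$, and $M_w(x)=\langle\gamma(w),x\rangle$, where
\[
\gamma(w)=(w_1,\dots,w_d,\;w_1^2,\dots,w_d^2,\;w_1^3).
\]
Let $C$ be the set of vectors $v=(a,b,c)\in\R^d\times\R^d\times\R$ with all $a_j\neq0$ and $4a_1c>3b_1^2$. It is nonempty, open, and closed under nonzero scaling. For $v\in C$, define $t>0$ by $t^2a_1^4=4a_1c-3b_1^2$, and put
\[
w_j=\tfrac12(b_j/a_j+ta_j),\qquad w'_j=\tfrac12(b_j/a_j-ta_j).
\]
Then $w_j-w'_j=ta_j$, $w_j^2-(w'_j)^2=tb_j$, and
\[
w_1^3-(w'_1)^3=\frac{t\,(3b_1^2+t^2a_1^4)}{4a_1}=tc.
\]
Thus, $M_w(x)-M_{w'}(x)=t\langle v,x\rangle$ for all $x$.

Now, for $L=(x_1,\dots,x_{2d})$, define the vector $v(L)$ by $\langle v(L),x\rangle=\det(x_1,\dots,x_{2d},x)$. The set of $L$ with $v(L)\in C$ is open. It contains any basis of $v_0^\perp$ with $v_0\in C$, so it has positive measure. For such an $L$, build $w,w'$ from $v=v(L)$. The two mappings agree on $L$ and differ at $v$. Label $L$ by $M_w$ and $L'=(v)$ by $M_{w'}$. A method that returns $w$ and then $w'$ solves both problems without forgetting.

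\subsection{Number of Weights}
If the number of weights may grow without bound, a single method can avoid forgetting forever. Let $I=O=\R$, and let the weights be the coefficients of a polynomial $q$, initially zero. After seeing $x_1,\dots,x_n$, learn a new input $z$ with label $y$ by Newton's interpolation step
\[
q(x)\ \longleftarrow\ q(x)+(y-q(z))\prod_{i=1}^n\frac{x-x_i}{z-x_i}.
\]
This fits the new label and preserves all earlier outputs. Applied one input at a time, it solves any sequence of squared-loss problems whose inputs are all distinct.

\subsection{Analyticity}
Analyticity cannot be dropped either, as one ReLU unit shows. Let $I=\R$ and $M_w(x)=w_1+w_2\max(0,x)$. Let $L$ be any tuple of negative inputs, all with label $1$, and let $L'=(1)$ have label $2$. The weights $(1,0)$ and $(1,1)$ solve $Q$ and $Q'$ respectively, and they agree on $L$. Such tuples have positive measure for every $n$. A similar smooth example appears in~\cite[Section~2.3]{sontag02}.

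Nevertheless, a local form of the result survives. Consider a feed-forward ReLU network on $\R^k$ with $d$ weights, biases included. Fixing a pattern $\sigma$ of active units gives a map $A_\sigma(w,x)$ that is polynomial in $(w,x)$ and affine in $x$. The \emph{piece used at $x$} is the affine function $A_\sigma(w,\cdot)$, where $\sigma$ is the set of units with positive pre-activation at $(w,x)$. Its value at $x$ is $M_w(x)$.

\begin{corollary}
For such a network, almost every $L\in(\R^k)^n$ has the following property. For all $w,w'$, there are at most $2d$ entries of $L$ at which $M_w$ and $M_{w'}$ use different pieces but give the same output.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:zeros}, with $m=2d$, to the finitely many functions $\|A_\sigma(w,x)-A_\tau(w',x)\|^2$. Each entry in question is a proper zero for $(w,w')$.
\end{proof}

Thus, a ReLU network that does not forget must keep the whole affine piece, and not only its value, at all but $2d$ of the old inputs.

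\section{Discussion}\label{sec:disc}
Three points about Theorem~\ref{thm:main} deserve comment: the size of the forgetting, the range of models, and the role of optimisation.

First, Definition~\ref{def:forget} counts arbitrarily small changes. If the first problem was fitted exactly under the squared loss, such a change strictly increases that loss. However, the theorem gives no lower bound on the increase, and it does not imply that a predicted class changes when the scores do.

Secondly, the theorem needs more than twice as many old inputs as weights, and it needs continuous inputs. It therefore says nothing about overparameterised networks or discrete tokens. On the other hand, a fixed analytic model fed with independent samples from a density passes the threshold eventually. From then on, almost surely, it can preserve all its past outputs only by computing the same function forever.

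Finally, Theorem~\ref{thm:agree} never mentions a loss. It binds any process that chooses the weights of the model, whether it optimises or not, while the interpolation method of Section~\ref{sec:hyp} optimises and never forgets. The obstacle found here is the rigidity of a finite-dimensional analytic family, so it does not support the conclusion of~\cite{ibias25} that optimisation itself must be abandoned.

\section{Conclusions}\label{sec:conc}
Weight-based optimisation does not always forget, and so the main theorem of~\cite{ibias25} cannot be proved as stated. Its conclusion does hold, for every method that learns something new, when the model is analytic with $d$ weights and the old training set has at least $2d+1$ generic inputs. That threshold is optimal, and the proof needs only a derivative of least order, a diagonal Jacobian and a dimension count. A natural next step is to find conditions under which the forced change is also large.

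\end{document}
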